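\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\algo}[1]{\textsc{Algorithm~#1}}
\newcommand{\Spr}{\mathcal{S}_{pr}}
\newcommand{\one}[1]{\mathbf{1}[#1]}

\title{The Price of Limiting the Preemptions of Each Job\\ in Speed-scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jobs with release dates, deadlines and works must be executed on $m$ identical processors, each of which draws power $s^{\alpha}$ at speed $s$, where $\alpha>1$.
Forbidding preemption may increase the minimum energy by an unbounded factor.
We ask how often each individual job really has to be preempted, when a preempted job may resume on any processor.
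We show that some optimal schedule, computable in polynomial time, preempts every job $J_j$ at most $\kappa_j+1$ times,
where $\kappa_j$ is the number of maximal cliques containing $J_j$ in the intersection graph of the active intervals.
For every value of $\kappa_j$, this is tight when $m$ is large enough.
As a consequence, we obtain a $3^{\alpha-1}$-approximation algorithm for the non-preemptive problem on instances whose active intervals share a point.
This improves the ratio $(4-\frac2m)^{\alpha-1}$ for all $m\geq3$, and the base $3$ is the best possible against the preemptive optimum.
Finally, suppose that $c$ preemptions per job are allowed and that no active interval has more than $k$ pairwise disjoint ones strictly inside it.
For fixed $\alpha$, we prove that the worst ratio to the preemptive optimum, over all such instances and all $m$, is $(1+\Theta(\frac{k+1}{c+1}))^{\alpha-1}$.
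\end{abstract}

\section{Introduction}

A speed-scalable processor saves energy by working slowly when its deadlines permit.
In the model of Yao et al.~\cite{Yao95}, running at speed $s$ costs $s^{\alpha}$ per unit of time, for a constant $\alpha>1$.
The input is a set $\mathcal{J}$ of $n$ jobs, and the work $w_j$ of the job $J_j$ must be done in its \emph{active interval} $[r_j,d_j)$.
We consider $m$ identical processors and minimize the total energy.

The problem has mostly been studied at two extremes: preemption is either unlimited or forbidden.
Bampis, Lucarelli and Nemparis~\cite{BLN12} compared the two.
They showed that the optimal energies may differ by a factor of order $n^{\alpha-1}$, using one long job whose active interval contains $n-1$ disjoint short ones.
They also showed that the factor depends only on $\alpha$ for several families of instances.
These are the instances with a common release date or a common deadline,
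the \emph{clique} instances, where some time $T$ satisfies $r_j\leq T\leq d_j$ for all jobs,
and the \emph{agreeable} instances, where $r_j<r_{j'}$ implies $d_j\leq d_{j'}$.

This comparison suggests a finer question.
How many preemptions must a given job suffer if no energy is to be lost, and how much is lost if it is allowed fewer?
It is essential to count the preemptions of each job separately.
The bad instance of~\cite{BLN12} has fewer preemptions than jobs, but all of them fall on the same job.
In contrast, if \emph{every} job is executed in few pieces, then we can keep only its longest piece and obtain a good non-preemptive schedule.

The answer involves two parameters of a job $J_j$, both depending only on the active intervals.
The first, $\kappa_j$, is the number of maximal cliques that contain $J_j$ in the intersection graph of these intervals.
The second, $k_j$, is the largest number of pairwise disjoint active intervals $[r,d)$ with $r_j<r$ and $d<d_j$.
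We call an instance \emph{$k$-nested} if $k_j\leq k$ for all jobs.
The $0$-nested instances are exactly the agreeable ones.

\subsection{Related work}

With unlimited preemption, an optimal schedule can be found in polynomial time on one processor~\cite{Yao95}
and, if migration is allowed, on several~\cite{Albers11,Angel12}.
The non-preemptive problem is strongly $\mathcal{NP}$-hard already on one processor, where it has a constant factor approximation algorithm~\cite{Antoniadis12}.

For $m$ processors, the non-preemptive algorithms of~\cite{BLN12} have ratio $(2-\frac1m)^{\alpha-1}$ for a common release date or deadline,
$(4-\frac2m)^{\alpha-1}$ for clique instances and $(8-\frac4m)^{\alpha-1}$ for agreeable instances, all against the preemptive optimum.
The last ratio was reduced to $(2-\frac1m)^{\alpha-1}$ in~\cite{BKLLN15}.
For general instances, ratios that depend on $n$ and $m$, or on the quotient of the largest and the smallest work, appear in~\cite{BKLLN15,BLL14,Cohen14}.
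Megow and Zondervan~\cite{Megow26} recently proved that doubling the speed suffices to eliminate migration, though not preemption.
Followed by the single-processor case of~\cite{BLN12}, this gives $4^{\alpha-1}$ for clique instances.
We know of no published improvement of the bound of~\cite{BLN12} for this family.

At fixed speed, the classical results mostly bound the total number of preemptions.
McNaughton's rule~\cite{McNaughton59} handles a common active interval and Sahni's algorithm~\cite{Sahni79} a common release date; both split a job at most once.
Hong and Leung~\cite{Hong89} obtained $O(n)$ preemptions in total for nested intervals.
For equal-length jobs and total completion time, Baptiste et al.~\cite{Baptiste07} gave optimal schedules with at most $m$ pieces per job.
The cost of limiting preemptions was studied by Braun and Schmidt~\cite{Braun03} for the makespan, under a total budget,
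and by Alon et al.~\cite{Alon21} for throughput, under a budget per job.

\subsection{Our contribution}

Our main result, in Section~\ref{section:general}, is a polynomial-time algorithm that finds an optimal preemptive schedule
in which every job $J_j$ has at most $\kappa_j+1$ preemptions, whatever $m$ and the works are.
It rests on a refinement of Sahni's algorithm, given in Section~\ref{section:crd}.
Section~\ref{section:negative} shows that $\kappa_j+1$ cannot be replaced by $\kappa_j$.
It also gives a converse: any system of intervals with a large $\kappa_j$ contains one that forces many preemptions, for suitable works and $m$.

In Section~\ref{section:clique}, we deduce a $3^{\alpha-1}$-approximation algorithm for the non-preemptive problem on clique instances, denoted by $S|\mbox{clique}|E$.
For $m\geq\alpha$, this matches the gap between the non-preemptive and the preemptive optimum up to a factor $4\alpha$.
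In Section~\ref{section:agreeable}, we determine the order of the loss caused by allowing only $c$ preemptions per job on $k$-nested instances, in the worst case over $m$.
For agreeable instances and fixed $\alpha$, the ratio is $1+\Theta(\frac1{c+1})$.
Thus clique and agreeable instances, which behave alike in~\cite{BLN12}, are quite different here.
For the former the loss vanishes at $c=2$, while for the latter no $c$ removes it on all numbers of processors.

Table~\ref{tbl:results} collects the bounds.
The lower bounds concern the comparison with the preemptive optimum and are not hardness results.
We do not determine the exact non-preemptive gap of clique instances; for small $\alpha$ we only place it between $2^{\alpha-1}$ and $3^{\alpha-1}$.

\begin{table}[htb]
\begin{center}
\begin{footnotesize}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|l|l|l|}
\hline
Instances & Preemptions of $J_j$ & Previous result & Our upper bound & Our lower bound\\
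\hline\hline
general & $\kappa_j+1$ & -- & $1$ & \\
\hline
clique & $0$ & $(4-\frac2m)^{\alpha-1}$ \cite{BLN12} & $3^{\alpha-1}$ & $\frac1{4\alpha}3^{\alpha-1}$, for $m\geq\alpha$\\
clique & $1$ & -- & $(\frac32)^{\alpha-1}$ & $\frac1{4\alpha}(\frac32)^{\alpha-1}$, for $m\geq\alpha$\\
clique & $2$ & -- & $1$ & \\
\hline
$k$-nested & $c$ & -- & $(1+6\frac{k+1}{c+1})^{\alpha-1}$ & $(1+\beta\frac{k+1}{c+1})^{\alpha-1}$, for some $m$\\
\hline
\end{tabular}
\end{footnotesize}
\caption{Worst-case energy relative to the preemptive optimum. The constant $\beta>0$ depends only on $\alpha$.}
\label{tbl:results}
\end{center}
\end{table}

\subsection{Notation and Preliminaries}

A schedule $\mathcal{S}$ gives each job $J_j$ a finite union $X_j\subseteq[r_j,d_j)$ of intervals of the form $[a,b)$,
in such a way that no time belongs to more than $m$ of the sets $X_j$.
The maximal intervals of $X_j$ are the \emph{pieces} of $J_j$, and a job with $c+1$ pieces has $c$ \emph{preemptions}.
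Scanning the pieces by starting time, we can place each of them entirely on one processor, so we never need to name the processors.

By convexity, each job is best run at constant speed.
Hence, if $p_j=|X_j|$ is the \emph{processing time} of $J_j$, the energy is
\[
E(\mathcal{S})=\sum_j w_j^{\alpha}p_j^{1-\alpha}.
\]
In particular, dividing each processing time by at most $\gamma$ multiplies the energy by at most $\gamma^{\alpha-1}$.
In statements about running times, the data are rational and, without loss of generality, $m\leq n$.

A vector $p\geq0$ is \emph{feasible} if some schedule has these processing times.
For $A\subseteq\mathcal{J}$, let $n_A(t)$ be the number of jobs of $A$ that are active at time $t$, and put
\[
p(A)=\sum_{J_j\in A}p_j,\qquad f(A)=\int\min\{m,n_A(t)\}\,dt .
\]
The function $f$ is monotone and submodular.
The next proposition is the minimum cut form of Horn's flow test.

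\begin{proposition}\label{prop:horn}
\emph{\cite{Horn74}}
A vector $p\geq0$ is feasible if and only if $p(A)\leq f(A)$ for all $A\subseteq\mathcal{J}$.
\end{proposition}

We write $\Spr$ for an optimal schedule with unlimited preemption, and $e_j$ for the processing time of $J_j$ in it.
The feasible vectors form a convex set and the energy is strictly convex, so all optimal schedules have the same processing times.
Moreover, by Jensen's inequality, a schedule is optimal whenever all jobs have the same speed and $p(\mathcal{J})=f(\mathcal{J})$.

A \emph{peak} is a non-empty interval $[r,d)$ such that $r$ is a release date, $d$ is a deadline, and $(r,d)$ contains no release date or deadline.
The peaks are precisely the intersections of the active intervals of the maximal cliques.
Thus $\kappa_j$ is the number of peaks in $[r_j,d_j)$.

\section{From Unlimited to Limited Preemption}
\label{section:negative}

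We begin with the preemptions that no optimal schedule can avoid.
A job may have to stop at each of its peaks, and the competition between the peaks may cost it one more preemption.

\begin{proposition}\label{prop:tight}
For every $\kappa\geq1$ and $m\geq2\kappa+2$, there is an instance with $\kappa_j\leq\kappa$ for all jobs
in which every optimal schedule preempts some job at least $\kappa+1$ times.
For $\kappa=1$ it is a clique instance.
\end{proposition}
\begin{proof}
For each $i$, $1\leq i\leq\kappa$, take $m$ jobs of work $1$ with active interval $[2i-1,2i)$.
Add $m+1$ long jobs of work $(\kappa+1)\frac{m}{m+1}$ with active interval $[0,2\kappa+1)$.
There are $\kappa$ peaks, and we call the other $\kappa+1$ unit slots free.
McNaughton's rule gives each long job the time $\frac m{m+1}$ in each free slot.
All processors then run at speed $1$ throughout, so this schedule is optimal and $e_j=w_j$ for all jobs.

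Hence, in every optimal schedule the short jobs occupy all processors during the peaks.
In each free slot, each long job must then run for at least $(\kappa+1)\frac m{m+1}-\kappa=1-\frac{\kappa+1}{m+1}>\frac12$.
Some long job does not run at time $\frac12$.
It has at least two pieces in the first free slot, and at least one in each of the other $\kappa$.
\end{proof}

Many peaks are an obstacle however they arise, even if no active interval lies strictly inside another.

\begin{proposition}\label{prop:converse}
Suppose that $\kappa_j\geq2g^2+1$ for a job $J_j$ and an integer $g\geq1$.
Then we can delete some jobs, and choose $m$ and the works, so that every optimal schedule preempts $J_j$ at least $g$ times.
\end{proposition}
\begin{proof}
Number the peaks in $[r_j,d_j)$ from left to right, and divide those numbered $2,4,\ldots,2g^2$ into $g$ groups of $g$ consecutive ones.
These peaks are at a positive distance from each other and from $r_j$ and $d_j$.
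The span of a group is the smallest interval that contains its peaks.

If every span contains an active interval, let $A$ consist of one such job per span, and set $m=1$.
Otherwise, fix a group whose span contains none.
For each of its peaks $[r,d)$, put in $A$ a job released at $r$ and a job with deadline $d$, and set $m=g+1$.
The jobs of the first kind end after the span, and those of the second kind start before it.
So $A$ has $2g$ jobs, with $n_A(t)=g+1$ during the peaks of the group and $n_A(t)\leq g$ elsewhere.

In both cases $J_j\notin A$ and $n_A(t)\leq m$ for all $t$, and removing $Y=\{t:n_A(t)=m\}$ from $[r_j,d_j)$ leaves $g+1$ separate intervals.
Keep only $A$ and $J_j$.
Run each job of $A$ during its whole active interval, run $J_j$ during $[r_j,d_j)\setminus Y$, and choose the works so that all speeds are $1$.
The total processing time is $f(A\cup\{J_j\})$, so the schedule is optimal.
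No other schedule has the same processing times.
\end{proof}

\section{Common Release Dates or Common Deadlines}
\label{section:crd}

In this section all jobs are released at time $0$ and have prescribed processing times $p_j>0$.
Sahni's algorithm~\cite{Sahni79} executes each job in at most two pieces.
We need to control where these pieces lie, and to choose some jobs that are not split at all.
Call a job \emph{anchored} if $X_j=[d_j-p_j,d_j)$.
Call it \emph{almost anchored} if $X_j$ is the union of one interval and a possibly empty suffix of its active interval.

We first treat a set $B$ of jobs with one designated job $J_0$, on processors that become available at times $u_1,\ldots,u_m\geq0$.
Let $\mu(t)=|\{i:u_i\leq t\}|$.
\algo{Block} keeps a multiset $U$ of times at which a processor becomes free.
Its placement step is Sahni's.
The difference is that $J_0$ is placed last, whatever its deadline, while the time $d_0$ is offered to the other jobs from the start.

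\begin{algorithm}[h!]
\algo{Block}$(B,J_0,\mu)$
\begin{algorithmic}[1]
\STATE Let $\tau_j=d_j-p_j$, and let $U$ be the multiset of $u_1,\ldots,u_m$ and the deadlines of all jobs of $B$;
\FOR{each $J_j\in B\setminus\{J_0\}$, in non-decreasing order of deadlines}
\STATE Let $a=\max\{u\in U:u\leq\tau_j\}$, $b=\min\{u\in U:u>\tau_j\}$ and $a'=a+b-\tau_j$;
\STATE Set $X_j=[a,a')\cup[b,d_j)$;
\STATE Remove one copy of $a$ and one copy of $b$ from $U$, and insert $a'$;
\ENDFOR
\STATE Set $X_0=[\tau_0,d_0)$;
\RETURN the sets $X_j$;
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:block}
Suppose that $B$ has a schedule with processing times $p$ that runs at most $\mu(t)$ jobs at each time $t$.
Then \algo{Block} returns such a schedule in which $J_0$ is anchored and all other jobs are almost anchored.
\end{proposition}
\begin{proof}
Let $W$ be the set of jobs not yet placed, and write $x^+=\max\{x,0\}$.
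We maintain two invariants, the second of which is a majorization condition.
\begin{itemize}
\item[(i)] $U$ contains the deadlines of the jobs of $W\setminus\{J_0\}$, with their multiplicities.
\item[(ii)] $F(t)=\sum_{u\in U}(t-u)^+-\sum_{J_j\in W}(t-\tau_j)^+\geq0$ for all $t$.
\end{itemize}
Initially (i) is clear.
In the given schedule, $J_j$ runs for at least $(t-\tau_j)^+-(t-d_j)^+$ before time $t$, while the processors offer $\sum_i(t-u_i)^+$.
This gives (ii).

Consider the iteration for $J_j$.
The element $a$ exists, since otherwise $F$ would be negative just after $\tau_j$.
By (i), $b$ exists and $b\leq d_j$.
Thus $0\leq a<a'\leq b\leq d_j$, and $|X_j|=(b-\tau_j)+(d_j-b)=p_j$.
The jobs still to be treated in the loop have deadlines at least $d_j$.
As $a<d_j$, and as we can charge $b$ to the copy of $d_j$ that belongs to $J_j$ when $b=d_j$, invariant (i) is preserved.

After the iteration, $F$ becomes
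\[
G(t)=F(t)-(t-a)^+-(t-b)^++(t-a')^++(t-\tau_j)^+ .
\]
If $a=\tau_j$, then $a'=b$ and $G=F$.
Otherwise $a<a'<b$, and $G=F\geq0$ outside $(a,b)$ because $a+b=a'+\tau_j$.
The only element of the new multiset in $(a,b)$ is one copy of $a'$.
Hence $G$ is concave on $[a,a']$ and on $[a',b]$, and its slope increases by at most $1$ at $a'$.
The slopes are integers, so either the slope just before $a'$ is non-negative, or the slope just after $a'$ is non-positive.
By concavity, $G(a')\geq G(a)$ in the first case and $G(a')\geq G(b)$ in the second.
So $G$ is non-negative at $a$, $a'$ and $b$, and therefore on $[a,b]$.
This proves (ii).

It remains to count the running jobs.
Let $U(t)$ be the number of elements of $U$ that are at most $t$.
Initially $U(t)=\mu(t)+\sum_{J_j\in B}\one{d_j\leq t}$, and the iteration for $J_j$ decreases it by
\[
\one{a\leq t}-\one{a'\leq t}+\one{b\leq t}=\one{t\in X_j}+\one{d_j\leq t}.
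\]
After the loop $W=\{J_0\}$, and (ii) implies that some element of $U$ is at most $\tau_0$.
Therefore
\[
\one{\tau_0\leq t}\leq U(t)=\mu(t)+\one{d_0\leq t}-\sum_{J_j\in B\setminus\{J_0\}}\one{t\in X_j},
\]
that is, $\sum_{J_j\in B}\one{t\in X_j}\leq\mu(t)$.
\end{proof}

We can often designate more than one job.
Let $p$ be feasible, and call $A\subseteq\mathcal{J}$ \emph{tight} if $p(A)=f(A)$.
By submodularity, unions and intersections of tight sets are tight.
Take a maximal chain $\emptyset=A_0\subset A_1\subset\cdots\subset A_h$ of tight sets.
The \emph{blocks} are the sets $A_i\setminus A_{i-1}$, followed by $\mathcal{J}\setminus A_h$ if it is not empty.

\begin{theorem}\label{thm:crd}
Consider jobs with a common release date and a feasible vector $p>0$.
Every tight set is a union of blocks.
Moreover, for any choice of one designated job in each block, we can find in polynomial time a schedule with processing times $p$
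in which the designated jobs are anchored and the others are almost anchored.
\end{theorem}
\begin{proof}
Let $A$ be tight.
Then $A\cup A_h$ is tight, so $A\subseteq A_h$ by the maximality of the chain.
Likewise, the tight set $A_{i-1}\cup(A\cap A_i)$ equals $A_{i-1}$ or $A_i$.
This proves the first claim.

We schedule the blocks in order.
Let $B$ be a block, and let $A$ be the union of the blocks before it.
Since $A$ is tight, any schedule with processing times $p$ runs exactly $\min\{m,n_A(t)\}$ jobs of $A$ at each time $t\geq0$.
So it runs at most $\mu(t)=m-\min\{m,n_A(t)\}$ jobs of $B$.
The function $\mu$ is non-decreasing for $t\geq0$ and eventually equals $m$.
Hence Proposition~\ref{prop:block} applies to $B$.
The schedule already built for $A$ uses at most $\min\{m,n_A(t)\}$ processors at time $t$, so adding the new schedule of $B$ keeps the total at most $m$.
\end{proof}

By reversing time, Theorem~\ref{thm:crd} also holds for a common deadline.
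In that case the two notions of anchoring refer to a prefix of the active interval.

\section{General Instances}
\label{section:general}

We now cut an arbitrary instance into parts with a common release date or a common deadline.
A finite set $\mathcal{T}$ of times is \emph{separating} if it meets $[r,d]$ whenever $r$ is a release date, $d$ is a deadline of any job, and $r<d$.
We may assume that $\mathcal{T}$ contains the first release date and the last deadline.
A \emph{zone} is an interval $[T,T')$ between consecutive points of $\mathcal{T}$.

Given a zone, let $v$ be the last deadline in $(T,T')$, or $v=T$ if there is none.
Since $\mathcal{T}$ is separating, $(T,v)$ contains no release date, and by definition $(v,T')$ contains no deadline.
We call $[T,v)$ and $[v,T')$ the two \emph{parts} of the zone, and we ignore empty parts.
When the active intervals are restricted to the first part, they have a common release date.
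When they are restricted to the second, they have a common deadline.

For a part $H$, let $f_H(A)=\int_H\min\{m,n_A(t)\}\,dt$.
By Proposition~\ref{prop:horn}, the ways of distributing a feasible vector $p$ among the parts form the non-empty polytope
\[
P=\Big\{x\geq0:\ \sum_Hx_{jH}=p_j\ \mbox{ for all } J_j,\quad \sum_{J_j\in A}x_{jH}\leq f_H(A)\ \mbox{ for all } H \mbox{ and } A\subseteq\mathcal{J}\Big\}.
\]
For $x\in P$, let $\mathcal{I}_H$ consist of the jobs with $x_{jH}>0$, with their active intervals restricted to $H$ and with processing times $x_{jH}$.

Scheduling the instances $\mathcal{I}_H$ independently could split a job in every part.
\algo{Cut} chooses $x$ and the designated jobs so that this happens in at most one part.
The use of a rooted forest obtained from a vertex follows Lenstra et al.~\cite{Lenstra90}; here the blocks play the role of their machines.

\begin{algorithm}[h!]
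\algo{Cut}$(\mathcal{I},p,\mathcal{T})$
\begin{algorithmic}[1]
\STATE Find a vertex $x$ of $P$, and the blocks of each instance $\mathcal{I}_H$;
\STATE Build the bipartite graph $\Gamma$ with a node for each job and for each block of each $\mathcal{I}_H$, in which a block is adjacent to the jobs it contains;
\STATE Root each tree of the forest $\Gamma$ at a job, and designate in each block its parent;
\STATE Schedule each $\mathcal{I}_H$ by Theorem~\ref{thm:crd} or its time reversal;
\RETURN the union of these schedules;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cut}
Let $p$ be feasible and let $\mathcal{T}$ be separating.
In polynomial time, \algo{Cut} returns a schedule with processing times $p$
in which every job $J_j$ has at most $|\mathcal{T}\cap(r_j,d_j)|+1$ preemptions.
\end{theorem}
\begin{proof}
We first show that $\Gamma$ is a forest.
A job lies in at most one block of each part, so the edges of $\Gamma$ correspond bijectively to the positive coordinates of $x$.
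Suppose that $\Gamma$ has a cycle.
Let $y$ be alternately $+1$ and $-1$ along this cycle, and $0$ elsewhere.
The sum of $y$ is zero at every job and at every block.
By Theorem~\ref{thm:crd}, it is then zero on every tight set of every $\mathcal{I}_H$.
Hence, for small $\varepsilon>0$, both vectors $x\pm\varepsilon y$ are non-negative, satisfy the equations of $P$,
and satisfy the inequalities of each part $H$ for all sets of jobs of $\mathcal{I}_H$.
The other inequalities follow from the monotonicity of $f_H$, as the other coordinates remain zero.
So $x\pm\varepsilon y\in P$, which contradicts the choice of $x$.

Every block has a parent, because the roots are jobs.
A job is the parent of all its neighbors except at most one.
Therefore, $J_j$ is anchored in all the instances $\mathcal{I}_H$ that contain it, except at most one, where it is almost anchored.
Set aside the one additional interval that it may receive there.
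In a zone $[T,T')$, what remains of $X_j$ is a suffix of $[r_j,d_j)\cap[T,v)$ and a prefix of $[r_j,d_j)\cap[v,T')$.
If both are non-empty, then $r_j<v<d_j$, so they meet at $v$ and form a single interval.
The active interval of $J_j$ meets $|\mathcal{T}\cap(r_j,d_j)|+1$ zones.
With the interval set aside, $J_j$ has at most $|\mathcal{T}\cap(r_j,d_j)|+2$ pieces.

Finally, we can separate over $P$ by minimizing the submodular functions $f_H(A)-\sum_{J_j\in A}x_{jH}$, so a vertex can be found in polynomial time~\cite{GLS88}.
The tight sets of $\mathcal{I}_H$ are the minimizers of the same function among the sets of jobs of $\mathcal{I}_H$.
A maximal chain of them is obtained by repeatedly computing a smallest tight proper superset of the current set, again by submodular minimization.
\end{proof}

If a release date $r$ precedes a deadline $d$, then $[r,d)$ contains a peak:
take the first deadline after $r$, and the last release date before that deadline.
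Hence the midpoints of the peaks form a separating set, and exactly $\kappa_j$ of them lie in $(r_j,d_j)$.
Applying Theorem~\ref{thm:cut} with $p=e$ gives our main result.

\begin{corollary}\label{cor:main}
For every instance and every $m$, we can find in polynomial time an optimal preemptive schedule
in which every job $J_j$ has at most $\kappa_j+1$ preemptions.
\end{corollary}

The bound is tight by Proposition~\ref{prop:tight}.
Together with Proposition~\ref{prop:converse}, it yields a characterization.

\begin{corollary}
Consider a family of instances that is defined by a condition on the active intervals alone and is closed under the deletion of jobs.
There is a constant $c$ such that, for every $m$, every instance of the family has an optimal schedule preempting no job more than $c$ times,
if and only if the numbers $\kappa_j$ are bounded over the family.
\end{corollary}

\section{Clique Instances}
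\label{section:clique}

In a clique instance, all release dates are at most $T=\min_jd_j$ and all deadlines are at least $T$.
So $\{T\}$ is separating, and Theorem~\ref{thm:cut} gives an optimal schedule with at most three pieces for each job.
When only $c$ preemptions are allowed, \algo{Longest} discards the shortest pieces.

\begin{algorithm}[h!]
\algo{Longest}$(\mathcal{I},c)$
\begin{algorithmic}[1]
\STATE Compute the optimal processing times $e$, and let $T=\min_jd_j$;
\STATE Run \algo{Cut}$(\mathcal{I},e,\{T\})$;
\STATE For each job with more than $c+1$ pieces, keep the $c+1$ longest and raise its speed accordingly;
\RETURN the resulting schedule;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:clique}
For a clique instance and $c\in\{0,1,2\}$, \algo{Longest} preempts no job more than $c$ times and uses energy at most $(\frac3{c+1})^{\alpha-1}E(\Spr)$.
In particular, for $c=0$ it is a $3^{\alpha-1}$-approximation algorithm for $S|\mbox{clique}|E$.
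\end{theorem}
\begin{proof}
Discarding pieces preserves feasibility, and $J_j$ keeps a processing time of at least $\frac{c+1}3e_j$.
For the last claim, no non-preemptive schedule uses less energy than $\Spr$.
\end{proof}

The algorithm makes no use of the time that it frees.
Nevertheless, its base cannot be improved.

\begin{proposition}\label{prop:cliquelb}
Let $c\in\{0,1\}$ and $m\geq\alpha$.
There is a clique instance in which every schedule with at most $c$ preemptions for each job uses energy at least $\frac1{4\alpha}(\frac3{c+1})^{\alpha-1}E(\Spr)$.
\end{proposition}
\begin{proof}
Let $q=\lceil m/\alpha\rceil$, $0<\delta<1$ and $L>m$.
The instance has $L$ levels.
Level $i$ consists of $m+q$ jobs with active interval $[-\delta^i,2\delta^i)$ and work $\delta^{i(\alpha-1)/\alpha}$.
With processing time $y\delta^i$, such a job uses energy $y^{1-\alpha}$.

Apply McNaughton's rule to level $i$ in $[-\delta^i,-\delta^{i+1})$ and in $[2\delta^{i+1},2\delta^i)$.
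The levels do not interfere, and we obtain
\[
E(\Spr)\leq L(m+q)\Big(\frac{3(1-\delta)m}{m+q}\Big)^{1-\alpha}.
\]

Now take a schedule with at most $c+1$ pieces for each job.
At most $m$ jobs run at time $0$, so there are at least $L-m$ levels none of whose jobs run at time $0$.
In such a level $i$, every piece longer than $\delta^i$ lies in $(0,2\delta^i)$, and hence contains the time $\delta^i$.
So at least $q$ jobs of the level have no such piece, and each of them has processing time at most $(c+1)\delta^i$.
The energy is therefore at least $(L-m)q(c+1)^{1-\alpha}$.

Put $z=q/m$, so that $1\leq\alpha z\leq2$.
As $\delta\to0$ and $L\to\infty$, the quotient of the two bounds tends to $z(1+z)^{-\alpha}(\frac3{c+1})^{\alpha-1}$.
The proposition follows from $z(1+z)^{-\alpha}\geq z\exp(-\alpha z)\geq\frac2\alpha\exp(-2)>\frac1{4\alpha}$.
\end{proof}

For small $\alpha$, a simpler variant is stronger.
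Let level $i$ be a single job of the same work with active interval $[-\delta^i,\delta^i)$.
With preemption it can receive the time $2(1-\delta)\delta^i$.
Without preemption, all but $m$ jobs receive at most half of their active intervals.
So the ratio can be arbitrarily close to $2^{\alpha-1}$ or larger, for every $m$.

\section{Agreeable and $k$-Nested Instances}
\label{section:agreeable}

A job of an agreeable instance may see arbitrarily many peaks.
However, a slight shrinking of the active intervals removes most of them.
We use essentially the greedy times of~\cite{Antoniadis12,BLN12}.
Our shrinking refines the halving step of~\cite{BLN12}.

Let $T_0$ be the first release date.
As long as some job is released after $T_\ell$, let $T_{\ell+1}$ be the smallest deadline of such a job.
At the end, append the last deadline if it has not been reached.
We call the intervals $[T_\ell,T_{\ell+1})$ \emph{segments}.
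No job has both $r_j>T_\ell$ and $d_j<T_{\ell+1}$, so an active interval meets a segment in a prefix or a suffix of that segment.
Moreover, if $(r_j,d_j)$ contains $T_\ell,\ldots,T_{\ell+h}$, then the jobs that define $T_{\ell+1},\ldots,T_{\ell+h}$ show that $h\leq k_j$.
Hence the active interval of $J_j$ meets at most $k_j+2$ segments.

\algo{Shrink} divides each segment into $N$ cells, and moves the deadlines inside each cell in front of the release dates.

\begin{algorithm}[h!]
\algo{Shrink}$(\mathcal{I},N)$
\begin{algorithmic}[1]
\STATE Compute the optimal processing times $e$ and the segments;
\FOR{each segment, rescaled to $[0,1)$, and each $i=1,\ldots,N$}
\STATE Replace each deadline $d\in(\frac{i-1}N,\frac iN)$ by $\min\{d,\frac i{N+1}\}$;
\STATE Replace each release date $r\in(\frac{i-1}N,\frac iN)$ by $\max\{r,\frac i{N+1}\}$;
\ENDFOR
\STATE Let $\mathcal{I}'$ be the new instance, and let $\mathcal{T}$ consist of the points $0,\frac1N,\ldots,1$ of all segments;
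\RETURN \algo{Cut}$(\mathcal{I}',\frac N{N+1}e,\mathcal{T})$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:shrink}
For every instance and every integer $N\geq1$, \algo{Shrink} returns a schedule of energy $(1+\frac1N)^{\alpha-1}E(\Spr)$
in which every job $J_j$ has at most $N(k_j+2)$ preemptions.
Its running time is polynomial in $N$ and the input size.
\end{theorem}
\begin{proof}
We have $\frac{i-1}N<\frac i{N+1}<\frac iN$.
In $\mathcal{I}'$, the deadlines in the interior of this cell are at most $\frac i{N+1}$, and the release dates there are at least $\frac i{N+1}$.
So $\mathcal{T}$ is separating for $\mathcal{I}'$.
At most $N(k_j+2)-1$ of its points lie in the interior of the active interval of $J_j$.
By Theorem~\ref{thm:cut}, it remains to prove that $\theta e$ is feasible for $\mathcal{I}'$, where $\theta=\frac N{N+1}$.
By Proposition~\ref{prop:horn}, it suffices to show that $f(A)$ keeps at least a fraction $\theta$ of its value, for every $A\subseteq\mathcal{J}$.

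Fix $A$ and a segment, rescaled to $[0,1)$.
Among the intersections of the active intervals of $A$ with the segment,
let $a_1\geq a_2\geq\cdots$ be the lengths of the prefixes, including those equal to the whole segment.
Let $b_1\geq b_2\geq\cdots$ be the lengths of the others, which are suffixes.
Pad both sequences with zeros.
Suppose that $t$ lies in $\lambda$ of the prefixes and $\lambda'$ of the suffixes.
Then $t\in[0,a_h)\cup[1-b_{m+1-h},1)$ exactly when $h\leq\lambda$ or $h\geq m+1-\lambda'$.
This holds for $\min\{m,\lambda+\lambda'\}$ indices $h\in\{1,\ldots,m\}$, so
\begin{equation}\label{eqn:segment}
\int_0^1\min\{m,n_A(t)\}\,dt=\sum_{h=1}^m\min\{1,\ a_h+b_{m+1-h}\}.
\end{equation}
Since $\frac i{N+1}=\theta\frac iN$ and $1-\frac i{N+1}=\theta(1-\frac{i-1}N)$, each prefix and each suffix keeps at least a fraction $\theta$ of its length.
The same is then true of every $a_h$ and $b_h$, and of the right-hand side of~(\ref{eqn:segment}).
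Summing over the segments completes the proof.
\end{proof}

We now show that this trade-off has the right order in both parameters.
Let $\rho(k,c)$ be the supremum, over all $m$ and all $k$-nested instances,
of the minimum energy with at most $c$ preemptions for each job, divided by $E(\Spr)$.

\begin{theorem}\label{thm:tradeoff}
There is a constant $\beta>0$, depending only on $\alpha$, such that for all integers $k,c\geq0$,
\[
\Big(1+\beta\,\frac{k+1}{c+1}\Big)^{\alpha-1}\leq\rho(k,c)\leq\Big(1+6\,\frac{k+1}{c+1}\Big)^{\alpha-1}.
\]
A schedule that meets the upper bound can be found in polynomial time.
\end{theorem}
\begin{proof}
Put $\xi=\frac{k+1}{c+1}$.
We start with the upper bound.
If $c>n$, use Corollary~\ref{cor:main}, as $\kappa_j\leq n$.
If $k+2\leq c\leq n$, run \algo{Shrink} with $N=\lfloor\frac c{k+2}\rfloor$.
Then $c+1\leq(N+1)(k+2)\leq4N(k+1)$, so $\frac1N\leq4\xi$.
If $c\leq k+1$, run it with $N=1$ and keep the $c+1$ longest pieces of each job.
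A job has at most $k+3$ pieces, so $e_j$ is divided by at most $\frac{2(k+3)}{c+1}\leq6\xi$.

For the lower bound, let $\xi_0=6\cdot2^{1/(\alpha-1)}$, and assume first that $\xi\geq\xi_0$.
Take the single-processor instance of~\cite{BLN12}.
It has unit-work jobs with active intervals $[2i-1,2i)$, $1\leq i\leq k$, and a long job of work $k+1$ with active interval $[0,2k+1)$.
Here $E(\Spr)=2k+1$.
A piece of the long job cannot contain another active interval, so its length is less than $3$.
Hence
\[
\rho(k,c)\geq\frac{(k+1)^{\alpha}}{(3(c+1))^{\alpha-1}(2k+1)}\geq\frac12\Big(\frac\xi3\Big)^{\alpha-1}
=\Big(\frac{2\xi}{\xi_0}\Big)^{\alpha-1}\geq\Big(1+\frac\xi{\xi_0}\Big)^{\alpha-1}.
\]

Assume now that $\xi<\xi_0$.
Let $K=\lfloor k/2\rfloor+1$, $g=\lceil2(c+1)/K\rceil$ and $m=g+1$.
A \emph{staircase} consists of $g$ early jobs with active intervals $[0,2i)$ and $g$ late jobs with active intervals $[2i-1,2g+1)$, $1\leq i\leq g$.
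The work of each of them is twice the length of its active interval.
Exactly $m$ of them are active in each slot $[2i-1,2i)$, which we call full.
Exactly $m-1$ are active in each of the other $g+1$ unit slots, which we call free.
Our instance consists of $K$ translated staircases placed end to end, and a long job of work $K(g+1)$ that is active throughout.

The early jobs of a staircase intersect pairwise, and so do its late jobs.
The early jobs of the first staircase and the late jobs of the last one share an endpoint with the long job.
So $k_j\leq2K-2\leq k$ for the long job, while $k_j=0$ for the others.

Run every staircase job at speed $2$ during its whole active interval, and the long job at speed $1$ during the free slots.
This reference schedule has energy
\[
E_0=2^{\alpha}Kg(2g+2)+K(g+1)\leq2^{\alpha+3}Kg^2 .
\]
Let $\mathcal{S}$ be a schedule with at most $c+1$ pieces for each job.
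Let $x$ be the time during which the long job runs in full slots, and $y$ the time during which it does not run in free slots.
Compared with the reference schedule, the long job gains $x-y$ in processing time, and the staircase jobs together lose at least $x$.
The energy of a job is convex in its processing time, with derivative $-(\alpha-1)s^{\alpha}$ at speed $s$.
Therefore
\begin{equation}\label{eqn:tangent}
E(\mathcal{S})\geq E_0+(\alpha-1)\big(2^{\alpha}x-(x-y)\big)\geq E_0+(\alpha-1)(x+y).
\end{equation}

Consider the $Kg$ disjoint intervals that consist of a free slot followed by a full slot.
If no piece of the long job ends in the interior of such an interval, then the long job occupies a possibly empty suffix of it.
It then misses the whole free slot or uses the whole full slot.
Hence $x+y\geq Kg-(c+1)\geq Kg/2$.
Since $K\geq\frac{k+1}2$, we also have $g\leq\frac4\xi+1\leq\frac{4+\xi_0}\xi$.
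By~(\ref{eqn:tangent}) and $E(\Spr)\leq E_0$,
\[
\rho(k,c)\geq1+\frac{\alpha-1}{2^{\alpha+4}g}\geq1+\frac{\alpha-1}{2^{\alpha+4}(4+\xi_0)}\,\xi .
\]
For a sufficiently small $\beta\leq1/\xi_0$ depending only on $\alpha$, the last expression is at least $(1+\beta\xi)^{\alpha-1}$ for all $\xi<\xi_0$.
\end{proof}

\begin{corollary}
For fixed $\alpha$, allowing at most $c$ preemptions for each job of an agreeable instance
increases the optimal energy by a factor $1+\Theta(\frac1{c+1})$, in the worst case over the instance and $m$.
\end{corollary}

\end{document}
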